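# The Least Cost of Coordination by Habit Formation in the *El Farol* Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell, Sethares and Bucklew showed that agents in the *El Farol* problem can learn to coordinate by forming habits. This paper determines how cheaply that can be done. Call a learning rule a *habit rule* if no agent's probability of attending rises after a crowded night or falls after an uncrowded one, and charge each night the squared difference between attendance and capacity. Let $M$ agents start from a common probability and compete for $\rho M$ seats, with $\rho$ fixed. With probability tending to one as $M\to\infty$, every habit rule, even one run by a fully informed planner, pays at least $(C_*-o(1))(\rho(1-\rho)M)^{3/2}$ in total, where $C_*\approx1.527$ is explicit. This constant is sharp. With probability tending to one, it is attained by a decentralized rule that ends in a pure Nash equilibrium. Its agents know the population, the capacity and the date, and observe only whether the bar is crowded on nights when they attend. The algorithms of Bell, Sethares and Bucklew, started from probabilities bounded away from 0 and 1, pay at least order $M^2$ with high probability, however their common stepsize is scheduled.

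## 1 Introduction

Adaptive schemes for sharing a congestible resource are usually judged by the state to which they converge. Users also live through the period before convergence, when the resource is sometimes overloaded and sometimes underused. If the limit is efficient, this transient accounts for all of the waste.

Arthur's *El Farol* problem [1] is a simple setting in which to measure it. Each night $M$ agents independently decide whether to visit a bar with $\mathcal N$ seats, and a visit is worthwhile only if the bar is not crowded. Bell, Sethares and Bucklew [3] let each agent keep a probability of attending, which is raised after a good visit and lowered after a bad one. Their simulations and local stability analysis show the population sorting into regulars and agents who stay home. A variant in which absent agents also react to the attendance fails to sort, and they identify the information structure as the decisive factor.

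How far can this kind of learning be improved? One might tune the stepsize, reshape the update, add memory, or change what agents observe. This paper finds the limit of all such improvements, provided that updates keep their direction: up after uncrowded nights and down after crowded ones. We call these *habit rules*. The restriction is a version of Thorndike's law of effect [12].

### 1.1 Overview

The cost of a night is the squared difference between attendance and capacity. Up to a factor of two, this is the observed cost by which [3] compares its algorithms. We sum it over all nights. Let $\mathcal N=\rho M$ with $\rho$ fixed, let $\sigma^2=\rho(1-\rho)M$, and let $\Phi$ be the standard normal distribution function. The main result is that, from a common initial probability, the least total cost of a habit rule is

$$
(C_*+o(1))\,\sigma^3,\qquad C_*=\frac23\,\min_{a>0}\frac{1+a^2}{a\,\Phi(a)}\approx1.527. \tag{1}
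$$

Both halves of this statement hold with probability tending to one as $M\to\infty$. The lower bound (Theorem 5.2) allows unlimited memory, full information and central control. The upper bound (Theorem 5.3) uses identical agents who know $M$, $\mathcal N$ and the date, and who receive one bit per visit. Further information therefore has no value to a habit rule, to leading order.

Two more results place (1) in context. Theorem 5.5 treats *smooth* habit rules, in which all agents respond differentiably to one common signal. Started away from the boundary, these pay at least order $M^2$ with high probability. The class contains all three algorithms of [3] with any schedule of common stepsizes, so no tuning brings them near (1). In the other direction, a known type of rule that violates the habit restriction has expected cost $\sigma^2+O(\sigma)$ when attendance is announced (section 5.5). The restriction itself thus costs a factor of order $\sqrt M$, and smoothness costs at least another such factor.

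### 1.2 Why should a habit be expensive to form?

To sort, the probabilities must travel from the interior of $[0,1]$ to its ends, a total distance of order $M$. Some must go up and others down. Under a habit rule, all movement on a given night is in one direction, so none of it cancels and all of it appears in the expected attendance. Expected attendance must therefore swing back and forth across the capacity.

Swings of size $A$ finish the job in about $M/A$ nights. Each night costs about $A^2$ for the swing, plus about $M$ for the randomness of the agents who have not yet sorted. The total is smallest when $A$ is of order $\sqrt M$, which gives $M^{3/2}$. At that scale the swing is comparable to the noise, so a night intended to be crowded is sometimes not. This is how $\Phi$ enters (1).

### 1.3 Other Approaches to Sorting

Duffy and Hopkins [8] prove that reinforcement learning leads to sorting in market entry games, and find in experiments that sorting is slow when information is scarce. Perepelitsa [9] and Bou Dagher, Perepelitsa and Zatorska [4] estimate its time scale for particular rules, using a kinetic equation derived under an independence hypothesis. These are the closest quantitative results. The bounds here concern the finite stochastic system and hold over whole classes of rules. We know of no earlier lower bound for all habit rules, or of a habit rule shown to cost $o(M^2)$.

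Reents, Metzler and Kinzel [10] and Dhar, Sasidevan and Chakrabarti [5] study the minority game with agents who repeat their last action, except that losers occasionally switch. These rules coordinate quickly but are not habit rules. The comparison rule in section 5.5 is essentially that of [5].

Dornhaus et al. [6] prove that oscillations are unavoidable in a model of task allocation. Their bounds concern long run cost under noisy feedback, whereas feedback here is exact and the cost is that of breaking symmetry. Their algorithm compares two successive one-bit observations and then acts with small probability. The rule in section 3 shares this device.

## 2 *El Farol* as a Repeated Game

Fix a rational $\rho\in(0,1)$ and let $M\to\infty$ through values for which $\mathcal N=\rho M$ is an integer. Put $v=\rho(1-\rho)$, so that $\sigma^2=vM$. The bar is crowded when more than $\mathcal N$ agents attend. An uncrowded visit is better than staying home, which is better than a crowded visit. The pure Nash equilibria are the profiles in which exactly $\mathcal N$ agents attend.

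Let $\mathcal F_k$ contain everything that has happened before night $k=0,1,\dots$, including any coin tosses used in updating, and write $E_k$ for expectation given $\mathcal F_k$. Agent $i$ has an $\mathcal F_k$-measurable probability $p_i(k)$, with $p_i(0)$ deterministic. Given $\mathcal F_k$, the attendance indicators $x_i(k)$ are independent Bernoulli variables with means $p_i(k)$. A *learning rule* is any way of generating the $p_i(k)$.

Let $N(k)=\sum_i x_i(k)$ and $e_k=N(k)-\mathcal N$. Set $s_k=1$ if night $k$ is crowded and $s_k=-1$ otherwise. The conditional mean and variance of $e_k$ are

$$
D_k=\sum_i p_i(k)-\mathcal N,\qquad V_k=\sum_i p_i(k)(1-p_i(k)).
$$

The cost through night $n$, and its predictable counterpart, are

$$
J_n=\sum_{k=0}^n e_k^2,\qquad A_n=\sum_{k=0}^n E_k e_k^2=\sum_{k=0}^n (V_k+D_k^2).
$$

## 3 Learning Rules that Form Habits

The partial information algorithm of [3] is

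$$
p_i(k+1)=\big[\,p_i(k)-\mu\,e_k\,x_i(k)\,\big]_0^1, \tag{2}
$$

where the brackets denote clipping to $[0,1]$. The full information algorithm omits the factor $x_i(k)$, and the signed algorithm replaces $e_k$ by $\operatorname{sgn}(e_k)$. All three satisfy

$$
s_k\,\big(p_i(k+1)-p_i(k)\big)\le0\quad\text{for all } i \text{ and } k. \tag{3}
$$

A *habit rule* is any learning rule satisfying (3). The changes may differ between agents and may depend on the entire history.

The algorithms of [3] have a further property. Fix, independently of $M$, a closed interval $I\subset(0,1)$, a constant $K$, and $C^1$ functions $f_0\ge0$ and $f_1>0$ on $I$. A habit rule is *smooth* on $I$ if each night has a number $\delta_k\in[-1,1]$ such that every agent with $p_i(k)\in I$ satisfies

$$
\begin{aligned}
\big|p_i(k+1)-p_i(k)-\delta_k f_{x_i(k)}(p_i(k))\big|&\le K\delta_k^2,\\
\big|p_i(k+1)-p_i(k)\big|&\ge |\delta_k|\,x_i(k)/K.
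\end{aligned} \tag{4}
$$

Nothing is assumed about how $\delta_k$ is chosen.

For (2), let $\delta_k$ be $-\mu e_k$ truncated to $[-1,1]$. Then (4) holds on any $I$, with $f_0=0$, $f_1=1$ and $1/K$ equal to the distance from $I$ to $\{0,1\}$. The signed algorithm is handled in the same way, and the full information algorithm has $f_0=1$. In each case $\mu$ may be replaced by any $\mu_k\ge0$ that depends on $M$ and on the history. The reinforcement model of [4] adds $-\mu e_kx_i(k)$ to a propensity and applies a link function $F$ to obtain $p_i$. If $F$ is $C^2$ with $F'>0$, this is smooth on any $I$ within the range of $F$, with $f_0=0$ and $f_1=F'\circ F^{-1}$.

The optimal rule moves a few agents a long way instead of moving many agents a little. Let $a\approx1.289$ attain the minimum in (1), and put

$$
\gamma=\frac{a\Phi(a)}{1+a^2}=\frac{2}{3C_*},\qquad \beta=2\Phi(a)-1,\qquad b=\frac{a\Phi(a)}2 .
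$$

Let $L=\log M$, $\epsilon=M^{-1/8}$ and $\sigma_k=\sigma-bk$. Let $T$ be the last $k$ with $\sigma_k\ge\sigma/L^2$. Set $q_k=1-\rho$ if night $k$ is crowded and $q_k=\rho$ otherwise, and define

$$
g_0=a,\qquad g_k=a(1-s_ks_{k-1})+\epsilon(1+\beta s_ks_{k-1})\quad(k\ge1). \tag{5}
$$

**The commitment rule.** Every agent begins *undecided*, and attends with probability $\rho$ while undecided. An agent who *commits* after night $k$ sets $p_i=0$ forever if that night was crowded, and $p_i=1$ forever if it was not. Commitments are made with independent private coins, as follows.

1. After night 0, each attendee commits with probability $q_0g_0/(\rho\sigma)$.
2. After night $k$, for $1\le k<T$, each undecided agent who attended on both nights $k-1$ and $k$ commits with probability $q_kg_k/(\rho^2\sigma_k)$.
3. After night $k\ge T$, each undecided attendee commits with probability $M^{-1/2}$.

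For large $M$ these probabilities lie in $[0,1]$. The rule satisfies (3), and an agent uses $s_k$ only if present on night $k$.

## 4 Typical Behavior of the Commitment Rule

This section describes informally what is proved in section 5.3. Before night $T$, expected attendance lies about $a$ standard deviations below capacity after a crowded night, and the same distance above capacity after an uncrowded one. Each night therefore reverses the outcome of the previous night with probability about $\Phi(a)\approx0.90$.

When there is a reversal, the first term of (5) commits just enough agents to carry the mean to the other side. When there is none, almost nobody commits and the population tries again. Agents cannot see where the oscillation is centered, and random errors in the number of commitments would make the center wander. The second term of (5) supplies a weak restoring force.

The standard deviation of attendance falls linearly, following $\sigma_k$. Night $k$ costs about $(1+a^2)\sigma_k^2$, and these costs add up to $C_*\sigma^3$. After night $T$ few agents remain undecided, and the last of them commit one at a time. A single commitment never leaves too many regulars, or too few candidates for the remaining seats, so the final allocation is exact.

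## 5 Analysis of the Cost

Section 5.1 collects the probabilistic tools. Sections 5.2 and 5.3 prove the two halves of (1). Section 5.4 treats smooth rules, and section 5.5 drops the restriction (3).

### 5.1 Probabilistic Background

The Berry–Esseen theorem for independent summands holds with a constant less than one [11]. For sums of Bernoulli variables it gives, when $V_k>0$,

$$
\big|P(s_k=1\mid\mathcal F_k)-\Phi(D_k/\sqrt{V_k})\big|\le V_k^{-1/2}. \tag{6}
$$

Let $d_k$ be martingale differences with conditional variances $\nu_k$. The Dubins–Savage inequality [7] states that for $\alpha,h>0$,

$$
P\Big(\sum_{k\le n}d_k\ge\alpha\sum_{k\le n}\nu_k+h\ \text{ for some } n\Big)\le\frac1{1+\alpha h}. \tag{7}
$$

If $|d_k|\le B_k$ for constants $B_k$, Azuma's inequality [2] gives $P(|\sum d_k|>t)\le2\exp(-t^2/(2\sum B_k^2))$. Finally, by Bernstein's inequality [13], a binomial variable differs from its mean $\nu$ by more than $t$ with probability at most $2\exp(-t^2/(2\nu+2t/3))$.

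**Lemma 5.1.** *For any learning rule and any $\theta,h>0$, with probability at least $1-4M/(\theta h)$,*

$$
|J_n-A_n|\le\theta A_n+h\quad\text{for all } n.
$$

*Proof.* Write $e_k=D_k+Z$. Then $E_kZ^2=V_k\le M/4$ and $E_kZ^4\le3V_k^2+V_k$. The conditional variance of $e_k^2$ equals that of $2D_kZ+Z^2$, which is at most

$$
8D_k^2V_k+4V_k^2+2V_k\le2M(V_k+D_k^2).
$$

Apply (7) to $\pm(e_k^2-E_ke_k^2)$ with $\alpha=\theta/(2M)$. ∎

In particular, with probability $1-O(M^{-1/4})$,

$$
|J_n-A_n|\le M^{-1/8}A_n+M^{11/8}\quad\text{for all } n. \tag{8}
$$

### 5.2 A Lower Bound for All Habit Rules

**Theorem 5.2.** *For every habit rule in which all agents have the same initial probability, with probability $1-O(M^{-1/4})$,*

$$
J_n\ge C_*\big(\sigma^3-V_n^{3/2}\big)-O(M^{11/8})\quad\text{for all } n,
$$

*and*

$$
J_M\ge C_*\sigma^3-O(M^{11/8}).
$$

*For arbitrary initial probabilities, the same holds with $\sigma^3$ replaced by $V_0^{3/2}$ and $C_*$ by $C_*/2$. The implied constants do not depend on the rule.*

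*Proof.* Let $y_k$ be the indicator that night $k$ is crowded. If all agents start at $p_0$, put $c_k=y_k-p_0$ and $m=1$. For an arbitrary start, put $c_k=2y_k-1$ and $m=2$. In both cases $|c_k|\le1$ and $c_k-c_{k-1}=m(y_k-y_{k-1})$. Define

$$
R_0=V_0,\qquad R_{k+1}=R_k-c_k(D_k-D_{k+1}).
$$

By (3), $R_k$ is nonincreasing, and $|D_{k+1}-D_k|=\sum_i|p_i(k+1)-p_i(k)|$.

We claim that $V_k\ge R_k$. For $m=2$ this holds because $p(1-p)$ is 1-Lipschitz on $[0,1]$. For $m=1$, use

$$
p(1-p)\ge p_0(1-p_0)-p_0\,(p-p_0)^+-(1-p_0)\,(p_0-p)^+ .
$$

Take $p=p_i(k)$ and bound the two positive parts by the agent's total upward and downward movements. Summing over $i$ gives the claim.

Let $w(r)=(\sqrt{r^+}-2)^+$ and $w_k=w(R_k)$. These weights are $\mathcal F_k$-measurable, nonincreasing in $k$, and at most $\sqrt M/2$. Since $w$ is nonnegative and nondecreasing, and $R_n\le V_n$,

$$
\tfrac23\big(V_0^{3/2}-V_n^{3/2}\big)-\tfrac M2\le\int_{R_n}^{R_0}w(r)\,dr\le\sum_{k=0}^{n-1}w_kc_k(D_k-D_{k+1}). \tag{9}
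$$

Put $Z_k=w_kD_k(y_k-y_{k-1})$. For $n\ge1$, summation by parts turns the right side of (9) into

$$
m\sum_{k=1}^{n-1}Z_k+w_0c_0D_0-w_{n-1}c_{n-1}D_n+\sum_{k=1}^{n-1}(w_k-w_{k-1})c_{k-1}D_k. \tag{10}
$$

Because the weights are monotone, the last three terms total at most $2w_0\max_{k\le n}|D_k|\le\sqrt{MA_n}$.

Now $Z_k\le w_k|D_k|y_k$ when $D_k\ge0$, and $Z_k\le w_k|D_k|(1-y_k)$ when $D_k<0$. If $w_k>0$, then $w_k\le\sqrt{V_k}-2$. Writing $t=|D_k|/\sqrt{V_k}$, and using (6) and $\Phi(t)\ge1/2$, we obtain

$$
E_kZ_k\le|D_k|\big(\sqrt{V_k}-2\big)\big(\Phi(t)+V_k^{-1/2}\big)\le V_k\,t\,\Phi(t)\le\gamma\,(V_k+D_k^2).
$$

The final bound also holds when $w_k=0$. The conditional variance of $Z_k$ is at most $MD_k^2$. Apply (7) with $\alpha=M^{-9/8}$ and $h=M^{11/8}$. With probability at least $1-M^{-1/4}$,

$$
\sum_{k=1}^{n-1}Z_k\le(\gamma+M^{-1/8})A_n+M^{11/8}\quad\text{for all } n. \tag{11}
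$$

Assume (8) and (11). If $A_n\ge M^{3/2}$, then (8) gives $J_n\ge M^{3/2}-2M^{11/8}$. This suffices, since $\sigma^2$ and $V_0$ are at most $M/4$ and $C_*<8$. If $A_n<M^{3/2}$, then (8)–(11) give

$$
J_n\ge A_n-2M^{11/8}\ge\frac{C_*}{m}\big(V_0^{3/2}-V_n^{3/2}\big)-O(M^{11/8}).
$$

For a common start, we also have $|V_0-\sigma^2|\le|D_0|\le\sqrt{A_n}\le M^{3/4}$. Hence $V_0^{3/2}=\sigma^3+O(M^{5/4})$, which proves the bound for every $n$.

Finally, either $V_n\le\sqrt M$ for some $n\le M$, or $A_M\ge M^{3/2}$. The bound on $J_M$ follows in both cases. ∎

The theorem also prices partial progress. Lowering the standard deviation of attendance from $\sigma$ to $\sigma'$ costs at least $C_*(\sigma^3-\sigma'^3)$, up to the error term.

### 5.3 Convergence of the Commitment Rule

**Theorem 5.3.** *Under the commitment rule, with probability tending to one, all agents commit within $O(\sqrt M\log M)$ nights, exactly $\mathcal N$ of them commit to attend, and*

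$$
J_\infty=(C_*+o(1))\,\sigma^3 .
$$

The proof occupies the rest of this section. Throughout, $M$ is large and $\tilde O(\cdot)$ hides a fixed power of $L$. All estimates are uniform in $k$, with constants depending only on $\rho$.

Let $n_k$ be the number of undecided agents on night $k$, so that $V_k=vn_k$. Of these, let $X_k$ attend on night $k$, let $X'_k$ attend on both nights $k-1$ and $k$, and let $G_k$ commit after night $k$. Then

$$
D_{k+1}-D_k=-s_k(1-q_k)G_k,\qquad V_{k+1}-V_k=-vG_k. \tag{12}
$$

The counts $X_k$ and $X'_k$ are binomial given $\mathcal F_k$, and $G_k$ is binomial given $\mathcal F_k$ and the $x_i(k)$.

Write $\bar s_k=E_ks_k$. Let $\mathcal E$ be the event that each of these counts, for $k\le M$, is within $L(\sqrt\nu+L)$ of its conditional mean $\nu$, and that for all $1\le j<l\le T$,

$$
\Big|\sum_{k=j}^{l-1}(s_k-\bar s_k)\Big|\le L\sqrt{l-j},\qquad
\Big|\sum_{k=1}^{l-1}\frac{s_{k-1}(s_k-\bar s_k)}{\sigma_k}\Big|\le\frac{L\sqrt T}{\sigma_T}. \tag{13}
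$$

Since $T=O(\sqrt M)$, there are $O(M)$ conditions. By the inequalities of Bernstein and Azuma, each fails with probability at most $2\exp(-L^2/8)$. Thus $P(\mathcal E)\to1$.

#### 5.3.1 The Oscillating Stage

**Lemma 5.4.** *On $\mathcal E$, uniformly for $1\le k\le T$,*

$$
V_k=(1+o(1))\,\sigma_k^2,\qquad D_k=(-a\,s_{k-1}+o(1))\,\sigma_k.
$$

*Proof.* For $k<T$ the commitment probabilities are $\tilde O(M^{-1/2})$, so $G_k=\tilde O(M^{1/2})$. The conditional mean of $X'_k$ is $\rho(X_{k-1}-G_{k-1})$, so $X'_k=\rho^2n_k+\tilde O(M^{1/2})$. It follows that

$$
G_k=n_kq_kg_k/\sigma_k+\tilde O(M^{1/4}),
$$

and this holds for $k=0$ as well. Put $u_k=V_k/\sigma_k$. Since $q_k(1-q_k)=v$, (12) becomes

$$
D_{k+1}-D_k=-s_kg_ku_k+\tilde O(M^{1/4}),\qquad V_{k+1}-V_k=-q_kg_ku_k+\tilde O(M^{1/4}). \tag{14}
$$

Define

$$
z_k=D_k/u_k+a\,s_{k-1},\qquad\lambda_k=\sqrt{V_k}/\sigma_k,\qquad\Lambda_l=\max_{1\le k\le l}|\lambda_k-1|.
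$$

We show that $z_k$ and $\lambda_k-1$ are $\tilde O(M^{-1/16})$, which implies the lemma. By (14), both are $\tilde O(M^{-1/4})$ at $k=1$. Let $\tau$ be the first $k\ge1$ at which $|z_k|>1$, $|\lambda_k-1|>1/2$, or $k=T$.

For $1\le k<\tau$ we have $u_k\ge\sigma/(4L^2)$, $|D_k|\le(a+1)u_k$ and $u_{k+1}/u_k=1+\tilde O(M^{-1/2})$. Also, (5) gives $s_kg_k=a(s_k-s_{k-1})+\epsilon(s_k+\beta s_{k-1})$. Therefore (14) yields

$$
z_{k+1}-z_k=-\epsilon(s_k+\beta s_{k-1})+\tilde O(M^{-1/4}), \tag{15}
$$

$$
2\log(\lambda_{k+1}/\lambda_k)=(2b-q_kg_k)/\sigma_k+\tilde O(M^{-3/4}). \tag{16}
$$

Let $\psi=2\Phi-1$. By (6), $\bar s_k=\psi(\lambda_k(z_k-as_{k-1}))+\tilde O(M^{-1/2})$. Since $\psi(-as_{k-1})=-\beta s_{k-1}$, the mean value theorem gives

$$
\bar s_k+\beta s_{k-1}=\kappa_kz_k+O(|\lambda_k-1|)+\tilde O(M^{-1/2}), \tag{17}
$$

where $\kappa\le\kappa_k\le1$ and $\kappa=\psi'(a+1)>0$.

*The center of the oscillation.* Fix $l\le\tau$, and let $H=K_0(\Lambda_l+L\sqrt\epsilon)$ for a large constant $K_0$. We claim that

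$$
|z_l|\le3H. \tag{18}
$$

Suppose $z_l>H$, and let $j$ be the least index such that $z_k>H$ for all $j\le k\le l$. Then $j\ge2$, and (15) gives $z_j\le H+3\epsilon\le2H$. For $j\le k<l$, (15) and (17) give

$$
z_{k+1}-z_k\le-\epsilon(s_k-\bar s_k)-\epsilon\kappa H/2,
$$

because the error terms, divided by $\epsilon$, are $O(\Lambda_l)+\tilde O(M^{-1/8})\le\kappa H/2$. Summing and using (13),

$$
z_l\le2H+\epsilon\Big(L\sqrt{l-j}-\frac{\kappa H}2(l-j)\Big)\le2H+\frac{\epsilon L^2}{2\kappa H}\le3H.
$$

The case $z_l<-H$ is symmetric, so (18) holds.

*The variance.* Since $q_k=\frac12+(\frac12-\rho)s_k$ and $2b=\frac a2(1+\beta)$,

$$
2b-q_kg_k=\tfrac a2s_{k-1}(s_k-\bar s_k)+\tfrac a2s_{k-1}(\bar s_k+\beta s_{k-1})-a(\tfrac12-\rho)(s_k-s_{k-1})+O(\epsilon).
$$

Divide by $\sigma_k$ and sum over $1\le k<l$, where $l\le\tau$. The first term contributes $\tilde O(M^{-1/4})$ by (13). The third contributes $O(1/\sigma_T)$ by summation by parts. By (17) and (18), the second and fourth are $O(\Lambda_k+L\sqrt\epsilon)$ before division. Moreover,

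$$
\sum_{k<T}\frac1{\sigma_k}\le\frac1b\log\frac{\sigma}{\sigma_T}\le\frac2b\log L. \tag{19}
$$

For $l\le\tau$ we have $\lambda_l\le2$, so $|\lambda_l-1|\le2|\log\lambda_l|$. Hence (16) gives, for a constant $K_1$,

$$
\Lambda_l\le\tilde O(M^{-1/16})+K_1\sum_{k=1}^{l-1}\frac{\Lambda_k}{\sigma_k}.
$$

By the discrete Gronwall inequality and (19), $\Lambda_\tau\le L^{2K_1/b}\,\tilde O(M^{-1/16})=\tilde O(M^{-1/16})$. By (18), the same order bounds $|z_l|$ for $l\le\tau$. Neither threshold in the definition of $\tau$ is crossed, so $\tau=T$. ∎

On $\mathcal E$, the lemma gives

$$
A_{T-1}=(1+a^2+o(1))\sum_{k<T}\sigma_k^2=(1+o(1))\frac{1+a^2}{3b}\,\sigma^3=(C_*+o(1))\,\sigma^3. \tag{20}
$$

By (8), the same estimate holds for $J_{T-1}$ with probability tending to one. The lemma also gives $n_T=(1+o(1))M/L^4$ and $|D_T|\le L\sqrt{n_T}$.

#### 5.3.2 The Final Stage

From night $T$ onward, undecided agents commit independently with probability $\eta=\rho M^{-1/2}$ per night. Only the direction of a commitment depends on the others. Each of the following therefore holds with probability tending to one.

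* Everyone has committed by night $T'=T+\lceil2L/\eta\rceil=O(\sqrt M\log M)$. The failure probability is at most $M\exp(-2L)$.
* $\sum_{k\ge T}n_k\le Ln_T/\eta$. This is Markov's inequality, since the sum has mean $n_T/\eta$ given $\mathcal F_T$.
* No night $k\ge T$ with $n_k<M^{1/5}$ produces more than one commitment. With $n$ undecided agents, the next night that produces any commitment produces several with probability at most $n\eta$. These bounds sum to at most $\eta M^{2/5}\le M^{-1/10}$.

Assume these three events and $\mathcal E$. Let $k_1$ be the first night with $n_k<M^{1/5}$, so that $T<k_1\le T'\le M$. For $T\le k<k_1$, the event $\mathcal E$ gives

$$
|e_k-D_k|=|X_k-\rho n_k|\le L\sqrt{n_k},\qquad G_k\le2\sqrt{n_k}\le n_k/2.
$$

We show by induction that

$$
|D_k|\le2L\sqrt{n_k}\quad\text{for } T\le k\le k_1. \tag{21}
$$

If $|D_k|\le L\sqrt{n_k}$, then $|D_{k+1}|\le(L+2)\sqrt{n_k}\le2L\sqrt{n_{k+1}}$. Otherwise $e_k$ has the sign of $D_k$. By (12), $D_k$ then moves toward zero by at least $vG_k$, without crossing it. Meanwhile $2L\sqrt{n_k}$ decreases by at most $2LG_k/\sqrt{n_k}\le vG_k$. This proves (21).

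The nights $T\le k<k_1$ therefore cost at most $9L^2\sum_{k\ge T}n_k=O(M^{3/2}/L)$.

Let $r_k=\rho n_k-D_k$. This is $\mathcal N$ minus the number of agents committed to attend, so $e_k=X_k-r_k$. Since $n_{k_1}\ge M^{1/5}/2$, (21) gives $|D_{k_1}|\le vn_{k_1}$. Hence

$$
0\le r_k\le n_k \tag{22}
$$

at $k=k_1$.

From then on, commitments occur singly. A commitment to attend requires $1\le X_k\le r_k$, and lowers both $r_k$ and $n_k$ by one. A commitment to stay home requires $r_k<X_k\le n_k$, and lowers only $n_k$. Both preserve (22). When $n_k$ reaches zero so does $r_k$, and exactly $\mathcal N$ agents attend forever after.

By (22), $|e_k|\le n_k$ for $k\ge k_1$, so these last nights cost at most $T'M^{2/5}=o(M^{3/2})$. Together with (20), this proves Theorem 5.3. ∎

### 5.4 Algorithms with a Common Stepsize

Under a smooth rule, a small upward swing is almost undone by the next downward swing. Agents separate only through the randomness of who attends on which night. The proof below controls this effect by the norm of a random matrix, which handles all stepsize sequences at once.

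**Theorem 5.5.** *Consider a habit rule that is smooth on $I$, with all $p_i(0)$ in a fixed closed interval $I_0$ contained in the interior of $I$. Let $\tau$ be the first $k$ at which $V_k\le V_0/2$ or $k=M$. There is a $c>0$, depending only on $I_0$ and the data in (4), such that $J_\tau\ge cM^2$ with probability $1-O(1/M)$.*

*Proof.* Let $f(p)=pf_1(p)+(1-p)f_0(p)$ on $I$, and extend $f$ to a positive $C^1$ function on $[0,1]$. Put

$$
\omega(p)=\int_0^p\frac{dt}{f(t)},\qquad W_i(k)=\omega(p_i(k))-\omega(p_i(0)).
$$

Choose $h>0$ so small that $p'\in I_0$ and $|\omega(p)-\omega(p')|<8h$ imply $p\in I$ and $p(1-p)\ge\frac34p'(1-p')$. Choose $d\in(0,1)$ so that $\omega(p)-\omega(p')\ge2h$ implies $p-p'\ge d$. Let $v_0=\min_{p\in I_0}p(1-p)$ and $\zeta=\min(d/4,v_0)$.

Let $t_i$ be the first $k$ with $|W_i(k)|\ge8h$. For $k<t_i$ define

$$
\xi_{ik}=\frac{f_{x_i(k)}(p_i(k))}{f(p_i(k))}-1,
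$$

and put $\xi_{ik}=0$ for $k\ge t_i$. By (4) and Taylor's theorem, $W_i(k+1)-W_i(k)=\delta_k(1+\xi_{ik})+O(\delta_k^2)$ for $k<t_i$. Writing $\Delta_n=\sum_{k<n}\delta_k$, $Q_n=\sum_{k<n}\delta_k^2$ and $Y_i(n)=\sum_{k<n}\xi_{ik}\delta_k$, we obtain

$$
W_i(n\wedge t_i)=\Delta_{n\wedge t_i}+Y_i(n)+O(Q_n). \tag{23}
$$

Two events are needed. First, consider the matrix $\Xi=(\xi_{ik})$, with $1\le i\le M$ and $0\le k<M$. Ordered by $k$ and then by $i$, its entries are martingale differences bounded by a constant $B$. For fixed unit vectors $y$ and $y'$, Azuma's inequality gives

$$
P\big(|y^{\mathsf T}\Xi y'|>4B\sqrt M\big)\le2\exp(-8M).
$$

The unit sphere has a $\frac14$-net of at most $9^M$ points, and $\|\Xi\|$ is at most twice the maximum of $|y^{\mathsf T}\Xi y'|$ over pairs of net points [13, Chapter 4]. So $\|\Xi\|\le8B\sqrt M$ except with exponentially small probability. In that case, whatever the $\delta_k$ are,

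$$
\sum_iY_i(n)^2\le64B^2MQ_n\quad\text{for all } n\le M. \tag{24}
$$

Second, let $c_1=\frac14\min I$. On every night $k<M$ on which at least $M/2$ agents have $t_i>k$, at least $c_1M$ of those agents attend. By Azuma's inequality, this too fails with exponentially small probability. Assume both events.

We claim that for a small constant $c_0$, every $n\le M$ with $A_n\le c_0M^2$ satisfies

$$
|\Delta_n|\le4h\qquad\text{and}\qquad\#\{i:t_i\le n\}\le\zeta M. \tag{25}
$$

This is clear for $n=0$. Suppose that $A_n\le c_0M^2$ and that (25) holds at all earlier times. By (3), the changes on a given night do not cancel. The second line of (4) then gives $|D_{k+1}-D_k|\ge c_1M|\delta_k|/K$ for $k<n$. Since $\sum_{k<n}(D_{k+1}-D_k)^2\le4A_n$,

$$
Q_n\le4K^2c_0/c_1^2.
$$

If $c_0$ is small, it follows that the $O(Q_n)$ term in (23) is at most $h$ in size, and that $|\delta_{n-1}|\le h$. Thus $|\Delta_k|\le5h$ for $k\le n$. It also follows from (24) that all but $\zeta M$ agents have $|Y_i(n)|\le h$. For these agents, (23) gives $|W_i(n\wedge t_i)|\le7h$, and so $t_i>n$. This is the second part of (25).

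If $\Delta_n>4h$, the same agents have $W_i(n)\ge2h$, and hence $p_i(n)\ge p_i(0)+d$. Then

$$
D_n-D_0\ge(1-\zeta)dM-\zeta M\ge dM/2.
$$

For small $c_0$, this contradicts $|D_n-D_0|\le2\sqrt{c_0}\,M$. The case $\Delta_n<-4h$ is symmetric, so (25) holds.

Suppose now that $A_\tau\le c_0M^2$. By (25), the agents with $t_i\le\tau$ contribute at most $\zeta M/4\le V_0/4$ to $V_0$. By the choice of $h$, we get $V_k\ge\frac9{16}V_0$ for all $k\le\tau$. Hence $\tau=M$ and $A_\tau\ge v_0M^2/2$, which is a contradiction if $c_0<v_0/2$.

Therefore $A_\tau>c_0M^2$. Lemma 5.1, with $\theta=1/2$ and additive term $c_0M^2/4$, proves the theorem with $c=c_0/4$. ∎

### 5.5 An Algorithm without Habits

For comparison, consider the following version of the rule in [5], which requires attendance to be announced. All agents start at $\rho$ and then repeat their last action, with two exceptions. If $e_k>0$, each attendee stays home the next night with probability $e_k/N(k)$. If $e_k<0$, each absent agent attends with probability $|e_k|/(M-N(k))$.

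Then $D_{k+1}=0$ and $V_{k+1}\le|e_k|$. It follows that $E_{k+1}|e_{k+1}|\le\frac34|e_k|$. For $|e_k|\ne1$, this is the Cauchy–Schwarz inequality. For $|e_k|=1$, the left side equals $2(1-1/j)^j<\frac34$, where $j$ is the number of agents who may switch. Hence

$$
E\sum_k|e_k|\le4\sigma,\qquad EJ_\infty\le\sigma^2+4\sigma.
$$

From any common start, the first night alone has expected cost $V_0+D_0^2\ge\sigma^2-|D_0|+D_0^2\ge\sigma^2-\frac14$. This rule is therefore asymptotically optimal in expectation. It escapes Theorem 5.2 because, after the first night, attendees and absent agents move in opposite directions at once.

The gap does not come from squaring the error. For a habit rule started at $\rho$, replacing the weights in (10) by 1 gives $\sigma^2-V_n\le R_0-R_n\le\sum_{k\le n}|D_k|$. Consequently,

$$
E\sum_{k\le n}|e_k|\ge\sigma^2-EV_n.
$$

A habit rule that drives $EV_n$ to zero thus has expected total absolute error at least $\sigma^2$, against at most $4\sigma$ for the rule above.

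## 6 Discussion and Conclusions

The adaptive solution of [3] can be improved by a factor of at least order $\sqrt M$ without giving up either habit formation or partial information. Equation (1) marks where such improvement must stop. The gain cannot come from a better stepsize, and the commitment rule obtains it by replacing frequent small adjustments with rare large ones.

The results also refine the role of information. For the particular update studied in [3], what agents observe decides whether they sort. For the best habit rule, one bit per visit does as well as a planner who sees everything, to leading order. The remaining cost is due to the requirement that everyone who moves on a given night moves in the same direction.

Several limitations should be noted. The results are asymptotic and their error terms decay slowly, so they say little about $M=100$. The constant is shown to be sharp only for a common start. Theorem 5.3 holds in probability and not in expectation, since in rare runs the commitment rule selects the wrong number of regulars and never repairs the error. Theorem 5.5 is a lower bound, and we do not claim that (2) coordinates at a cost of order $M^2$. Reinforcement models with forgetting, or with positive reinforcement for staying home, need not satisfy (3) and are then not covered.

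In a network, the number of users is seldom known and capacity changes over time. It would be useful to know whether $C_*$ can be reached by agents who know neither $M$ nor the date, and what it costs to keep their commitments reversible.

## References

[1] W. B. Arthur, "Inductive reasoning and bounded rationality," *American Economic Review*, Vol. 84, No. 2, pp. 406-411, 1994.

[2] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, Vol. 19, pp. 357-367, 1967.

[3] A. M. Bell, W. A. Sethares and J. A. Bucklew, "Coordination failure as a source of congestion in information networks," *IEEE Transactions on Signal Processing*, Vol. 51, No. 3, 2003.

[4] E. Bou Dagher, M. Perepelitsa and E. Zatorska, "On a PDE model for learning in stochastic market entry games," arXiv:2603.06514, 2026.

[5] D. Dhar, V. Sasidevan and B. K. Chakrabarti, "Cooperation amongst competing agents in minority games," arXiv:1102.4230, 2011.

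[6] A. Dornhaus, N. Lynch, F. Mallmann-Trenn, D. Pajak and T. Radeva, "Self-stabilizing task allocation in spite of noise," arXiv:1805.03691, 2018.

[7] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proceedings of the National Academy of Sciences*, Vol. 53, pp. 274-275, 1965.

[8] J. Duffy and E. Hopkins, "Learning, information, and sorting in market entry games: theory and evidence," *Games and Economic Behavior*, Vol. 51, pp. 31-62, 2005.

[9] M. Perepelitsa, "The time scales of the aggregate learning and sorting in market entry games with large number of players," arXiv:1507.05376, 2015.

[10] G. Reents, R. Metzler and W. Kinzel, "A stochastic strategy for the minority game," *Physica A*, Vol. 299, pp. 253-261, 2001.

[11] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, Vol. 82, pp. 862-864, 2010.

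[12] E. L. Thorndike, *Animal Intelligence*, Macmillan, New York, 1911.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
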